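\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Attainable subspaces and the bang-bang property under time-varying entire potentials: heat equations on tori, boxes and domains controlled near the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider internally controlled heat equations in any dimension, posed on a flat torus, on a box controlled away from its faces, or on a bounded $C^2$ domain controlled near its whole boundary. The interface of the control region is $C^{1,1}$ or, more generally, semiconvex. We prove that the attainable subspace is a module over the bounded holomorphic functions on a large complex neighbourhood of the domain (periodic ones on the torus, even and periodic ones on the box). As a consequence, a bounded potential which is of this kind outside the control region, uniformly in time, leaves the attainable subspace exactly unchanged, for $L^p$ controls with $1<p\le\infty$. The potential may be large and merely measurable in time. For these potentials we verify the condition $Y_{T,q}=Z_{T,q}$ of Wang, Xu and Zhang. We also show that time optimal controls are unique and bang-bang, for the zero target when $p=\infty$ and for every target when $p<\infty$. The main tool is a Bernstein inequality for heat solutions in the observation norm. Examples show that real analyticity of the potential is not enough for the invariance, and that a re-entrant corner of the uncontrolled set destroys the module structure.\\

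\noindent\textbf{2020 AMS Subject Classifications.} 93B03, 49K20, 93C20, 41A17\\

\noindent\textbf{Keywords.} Attainable subspaces, bang-bang property, time-varying potentials, Bernstein inequality, heat equations
\end{abstract}

\section{Introduction}

Let $d\ge1$ and let $\omega$ be a non-empty open subset of $\Omega$, where the pair $(\Omega,\omega)$ is of one of three types:
\begin{itemize}
\item[(G1)] $\Omega\subset\R^d$ is a bounded $C^2$ domain and $\Omega\setminus\omega$ is compact;
\item[(G2)] $\Omega$ is the torus $\prod_{j=1}^d(\R/L_j\mathbb Z)$;
\item[(G3)] $\Omega$ is the box $\prod_{j=1}^d(0,L_j)$ and $\overline\omega\subset\Omega$.
\end{itemize}
In (G2) and (G3), $\omega$ may be arbitrarily small. On the compact interface $\Gamma\triangleq\partial\omega\cap\Omega$ we impose a one-sided curvature bound:
\begin{itemize}
\item[(H)] Near each point of $\Gamma$, in suitable orthonormal coordinates $(x',x_d)$, $\omega$ is given by $x_d<\gamma(x')$, where $\gamma(x')+\Lambda|x'|^2$ is convex for some $\Lambda\ge0$.
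\end{itemize}
This holds when the interface is $C^{1,1}$, and also when $\Omega\setminus\omega$ is a convex body. The controlled equation is
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+ay=\chi_\omega u&\text{in }\Omega\times\R^+,\\
y=0&\text{on }\partial\Omega\times\R^+,\\
y(0)=y_0&\text{in }\Omega,
\end{cases}
\end{equation}
with real data $a\in L^\infty(\Omega\times\R^+)$, $y_0\in L^2(\Omega)$ and $u\in L^p(\R^+;L^2(\Omega))$. There is no boundary condition on the torus. We always take $1<p\le\infty$ and $\frac1p+\frac1q=1$, and we call the solution $y(\cdot;y_0,u)$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$; those of $L^2(\omega)$ carry the subscript $\omega$. We put $S(t)=e^{t\Delta}$. The adjoint equation is
\begin{equation}\label{adjoint}
\varphi_t+\Delta\varphi-a\varphi=0\ \text{ in }\Omega\times(0,T),\qquad \varphi=0\ \text{ on }\partial\Omega\times(0,T),
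\end{equation}
and $\varphi(\cdot;T,z)$ is its solution with $\varphi(T)=z\in L^2(\Omega)$.

We take up the two subjects of Wang, Xu and Zhang \cite{WXZ}. The first is the attainable subspace
\[
A^a_{T,p}\triangleq\{y(T;0,u)\mid u\in L^p(0,T;L^2(\Omega))\},\qquad
\|f\|_{A^a_{T,p}}\triangleq\inf\{\|u\|_{L^p(0,T;L^2(\Omega))}\mid y(T;0,u)=f\}.
\]
The norm is $+\infty$ when $f$ is not attainable. We write $A_p\triangleq A^0_{1,p}$ for the attainable subspace of the equation without potential. Two spaces of adjoint states are attached to $A^a_{T,p}$:
\begin{align*}
Y_{T,q}&\triangleq\text{the closure of }\{\chi_\omega\varphi(\cdot;T,z)\mid z\in L^2(\Omega)\}\text{ in }L^q(0,T;L^2(\omega)),\\
Z_{T,q}&\triangleq\{\chi_\omega\psi\in L^q(0,T;L^2(\omega))\mid \psi\in C([0,T);L^2(\Omega))\text{ solves }(\ref{adjoint})\}.
\end{align*}
The second subject is the time optimal control problem $(TP)^{M,p}_{y_0,y_1}$, where $M>0$ and $y_0\ne y_1$ in $L^2(\Omega)$:
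\[
T^*\triangleq\inf\big\{t>0\mid y(t;y_0,u)=y_1\text{ for some }u\text{ with }\|u\|_{L^p(\R^+;L^2(\Omega))}\le M\big\}.
\]
A control of norm at most $M$ is admissible if it reaches $y_1$ at some time, and optimal if it does so at time $T^*$.

\begin{Definition}
$(TP)^{M,p}_{y_0,y_1}$ has the bang-bang property if optimal controls exist and each of them, say $u^*$, satisfies the following. When $p=\infty$, $\|u^*(t)\|_\omega=M$ for a.e. $t\in(0,T^*)$. When $p<\infty$, $\|u^*\|_{L^p(0,T^*;L^2(\omega))}=M$ and $\|u^*(t)\|_\omega\neq0$ for a.e. $t\in(0,T^*)$.
\end{Definition}

In \cite{WXZ}, $A^a_{T,p}$ is identified with the dual of $Y_{T,q}$, and the bang-bang property for $y_1=0$ is derived from the condition
\begin{equation}\label{YZ}
Y_{T,q}=Z_{T,q}\quad\text{for all }T>0.
\end{equation}
This condition is verified there when $a=a_1(x)+a_2(t)$, and its validity for other potentials is left open \cite[Remark 1.2]{WXZ}.

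The potentials that we treat are described as follows. Let $\mathcal H_R$ be the space, with the supremum norm, of bounded holomorphic functions which are real at real points and are defined
\begin{itemize}
\item in case (G1), on the polydisc $\{\zeta\in\C^d\mid \max_j|\zeta_j|<R\}$, assumed to contain $\overline\Omega$;
\item in case (G2), on the tube $\{\max_j|\im\zeta_j|<R\}$, with period $L_j$ in $\zeta_j$;
\item in case (G3), on the same tube, and even with period $2L_j$ in each $\zeta_j$.
\end{itemize}
Our assumption on $a$ is:
\begin{itemize}
\item[$(P_R)$] There is $b\in L^\infty(\Omega\times\R^+)$ such that $a=b$ a.e. in $(\Omega\setminus\omega)\times\R^+$, $b(\cdot,t)\in\mathcal H_R$ for a.e. $t$, and $\operatorname{ess\,sup}_t\|b(\cdot,t)\|_{\mathcal H_R}<\infty$.
\end{itemize}
For instance, $(P_R)$ holds for all large $R$ when $a=\sum_{k=1}^n\alpha_k(t)\beta_k(x)$, with $\alpha_k\in L^\infty(\R^+)$ and $\beta_k$ entire with the above symmetries.

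Our main results are the three theorems below.

\begin{Theorem}\label{thm1}
Assume (H) and one of (G1)--(G3). There is $R=R(\Omega,\omega)$ such that the following statements hold for every $p\in(1,\infty]$.

$(i)$ If $b\in\mathcal H_R$ and $f\in A_p$, then $bf\in A_p$ and $\|bf\|_{A_p}\le 3^d\|b\|_{\mathcal H_R}\|f\|_{A_p}$.

$(ii)$ If $a$ satisfies $(P_R)$, then
\[
A^a_{T,p}=A_p\quad\text{for all }T>0,
\]
and the norms are equivalent, uniformly for $T$ in compact subsets of $(0,\infty)$.

$(iii)$ If $a$ satisfies $(P_R)$, then (\ref{YZ}) holds.
\end{Theorem}

For non-zero targets and $p=\infty$ we need the number
\[
M_0(y_1)\triangleq\inf\{\|y_1-S(\varepsilon)h\|_{A_\infty}\mid \varepsilon>0,\ h\in L^2(\Omega)\},
\]
which depends neither on $a$ nor on $y_0$.

\begin{Theorem}\label{thm2}
Let $\Omega,\omega,R$ be as in Theorem~\ref{thm1} and let $a$ satisfy $(P_R)$. Suppose that $(TP)^{M,p}_{y_0,y_1}$ has an admissible control and that one of the following holds:
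\begin{itemize}
\item[$(a)$] $p<\infty$;
\item[$(b)$] $p=\infty$ and $y_1=0$;
\item[$(c)$] $p=\infty$, $a=b$ in all of $\Omega\times\R^+$, and $M\ne M_0(y_1)$.
\end{itemize}
Then the problem has the bang-bang property. Its optimal control is unique on $(0,T^*)$ and is given by
\begin{equation}\label{pmp}
u^*(t)=M\|\psi(t)\|_\omega^{q-2}\chi_\omega\psi(t)\quad\text{for a.e. }t\in(0,T^*),
\end{equation}
where $\chi_\omega\psi$ is a unit vector of $Y_{T^*,q}$. No control of smaller norm steers $y_0$ to $y_1$ at time $T^*$.
\end{Theorem}

The last theorem shows that assumptions on the radius, on the boundary and on the interface are all needed in Theorem~\ref{thm1}.

\begin{Theorem}\label{thm3}
Let $1<p\le\infty$.

$(i)$ In case (G2), let $0<R<\max_x\dist(x,\omega)$. There are a potential $a=b$, real analytic in $(x,t)$ and satisfying $(P_R)$, and a state $y_1\in A^a_{1,p}$ which lies in no $A^a_{t,p}$ with $t<1$. For all large $M$, $(TP)^{M,p}_{0,y_1}$ has an optimal control which is not bang-bang.

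$(ii)$ Let $\Omega$ be a bounded $C^\infty$ domain, $\omega$ any non-empty open subset, and $a=a(x)\in C^\infty(\overline\Omega)$. If $A^a_{T,p}=A_p$ for some $T$, then the normal derivative of $a$ vanishes on $\partial\Omega\setminus\overline\omega$.

$(iii)$ In case (G1) with $d=2$, suppose that near some point of $\Gamma$ the set $\omega$ is a sector of opening less than $\pi$. Then $A_p$ is not stable under multiplication by polynomials. In particular, when $\Omega\setminus\omega$ is a simple polygon, $A_p$ is stable under multiplication by polynomials if and only if the polygon is convex.
\end{Theorem}

\begin{Remark}
$(i)$ Theorems~\ref{thm1} and \ref{thm2} require no smallness of $a$, no regularity in time, and no geometric control condition on the torus or the box. $(ii)$ We do not determine the best $R$. $(iii)$ We make no claim about (\ref{YZ}) for general bounded potentials, or for domains with a curved uncontrolled boundary. The target in Theorem~\ref{thm3}$(i)$ is not zero, so that example does not concern (\ref{YZ}).
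\end{Remark}

The study of attainable subspaces of heat equations goes back to Fattorini and Russell \cite{FR}. For autonomous systems that are null controllable in every time, these subspaces do not depend on $T$ \cite{Se}. On an interval with $L^2$ boundary controls, a series of works including \cite{MRR,DE,HKT,HO} identified the attainable subspace with a Bergman space on a square; see \cite{CR} for internal controls. Strohmaier and Waters \cite{SW} placed the attainable subspace of a ball between two spaces of holomorphic functions. Two results are closest to Theorem~\ref{thm1}, and both concern boundary controls. Ervedoza, Le Balc'h and Tucsnak \cite{ELT} proved exact invariance on an interval, under small time-independent holomorphic potentials. Ervedoza and Tendani-Soler \cite{ET} extended the two inclusions of \cite{SW} to time-dependent holomorphic lower order terms on a ball. They need less holomorphy than we do and they allow drifts, but the gap between the two inclusions leaves open whether the attainable subspace changes. Both results rest on an explicit space of holomorphic functions. Our argument uses no description of $A_p$, and this is why it applies to control regions of general shape.

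For time-invariant heat equations, the bang-bang property follows from null controllability on measurable sets of times, combined with a translation in time \cite{MS,W}; see also \cite{WZ,PWZ}. Observability from measurable sets is available for time-varying potentials \cite{PW,WZh}, but the translation changes the equation. The case $a=a_1(x)+a_2(t)$, settled in \cite{WXZ} for every $C^2$ domain and every $\omega$, uses a scalar factor to make the adjoint equation time-invariant. The case of general $a(x,t)$ is recorded as open in \cite{WXZ,WY}. The potentials in Theorem~\ref{thm2} admit no such reduction in general.

The key step is the inequality
\begin{equation}\label{intro-B}
\|\tau\nabla S(\tau)z\|_{L^q(0,1;L^2(\omega))}\le C\|S(\tau)z\|_{L^q(0,1;L^2(\omega))},
\end{equation}
which has the same set $\omega$ on both sides. The Galilean operator $x+2\tau\nabla$ preserves heat solutions, so (\ref{intro-B}) says that multiplication by $x$ is bounded on $A_p$. Several ideas are borrowed. We estimate tangential derivatives along parabolas, as Dai and Prymak \cite{DP} do for polynomials on $C^2$ domains. The idea of letting the heat semigroup act on its attainable subspace, and of perturbing it there, is taken from \cite{ELT}; we add an iteration on a short final interval, which removes the smallness assumption. The passage to the limit in adjoint states in Section 4 follows \cite[Lemma 4.2]{WXZ}.

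The paper continues as follows. Section 2 establishes (\ref{intro-B}). Sections 3, 4 and 5 prove Theorems~\ref{thm1}, \ref{thm2} and \ref{thm3}, respectively. The Appendix derives the form of the observability estimate that we use.

\section{A Bernstein inequality on the control region}

This section proves (\ref{intro-B}) in cases (G1) and (G2). We begin with two known facts, valid in all three geometries. (Odd reflection reduces a box to a torus.)

First, let $w$ be a complex solution of $w_\tau-\Delta w=c_1\cdot\nabla w+c_0w$ with bounded coefficients and with the boundary condition of (\ref{state}). Then
\begin{equation}\label{obs}
\|w(\tau)\|\le e^{C/\tau}\int_0^\tau\|w(s)\|_\omega\dd s,\qquad0<\tau\le1,
\end{equation}
where $C$ depends only on $\Omega$, $\omega$ and the bounds of the coefficients; see the Appendix. After reversing time, (\ref{obs}) applies to (\ref{adjoint}).

Second, if $\psi\in C([0,T);L^2(\Omega))$ is a non-zero solution of (\ref{adjoint}), then
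\begin{equation}\label{uc}
\|\psi(t)\|_\omega\ne0\quad\text{for all }t\in(0,T).
\end{equation}
This follows from space-like unique continuation \cite{EFV} and backward uniqueness \cite{BT}.

Functions are complex valued in the rest of this section, and we write
\[
[w]_q\triangleq\|w\|_{L^q(0,1;L^2(\omega))}.
\]
On the torus we need to allow a constant imaginary drift.

\begin{Proposition}\label{bernstein}
Assume (H). Let $\theta=0$ in case (G1), and let $\theta\in\R^d$, $|\theta|\le\max_j2\pi/L_j$, in case (G2). Let $z\in L^2(\Omega)$ and $w(\tau)=e^{\tau(\Delta+2i\theta\cdot\nabla)}z$. Then
\[
[\tau\nabla w]_q+[\tau^2w_\tau]_q\le C[w]_q\quad\text{for all }q\in[1,\infty),
\]
where $C$ depends only on $\Omega$ and $\omega$.
\end{Proposition}

Its proof needs two lemmas. The first is a local form of the classical Bernstein inequality.

\begin{Lemma}\label{disc}
Let $F$ be holomorphic on $\{|s|<\delta\}$ with values in a complex Banach space. Let $N\ge1$ and $m>0$. Suppose that $\|F\|\le me^N$ on the disc and $\|F\|\le m_0$ on its real diameter. Then
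\[
\|F'(0)\|\le4eN\delta^{-1}(m_0+me^{-N}).
\]
\end{Lemma}

\begin{proof}
Put $\mu=m_0+me^{-N}$. Then $\|F\|\le\mu$ on the diameter and $\|F\|\le\mu e^{2N}$ on the disc. In either half disc, the harmonic measure of the half circle at $s$ is $\frac2\pi|\arg\frac{\delta+s}{\delta-s}|\le2|s|/\delta$. The two-constants theorem gives $\|F(s)\|\le\mu e^{4N|s|/\delta}$. Now use Cauchy's estimate on $|s|=\delta/(4N)$.
\end{proof}

By (H), we may cover $\Gamma$ by finitely many balls $Q_i$, centred on $\Gamma$ and as small as we please, such that in the doubled ball $2Q_i\subset\Omega$ the set $\omega$ is given by $x_d<\gamma_i(x')$, with $\gamma_i$ Lipschitz and $\gamma_i+\Lambda|x'|^2$ convex. In the coordinates of $Q_i$, the tangential derivatives
\[
V_{ij}\triangleq\partial_j+(\partial_j\gamma_i)(x')\,\partial_d,\qquad1\le j\le d-1,
\]
are defined almost everywhere. Put $\mathcal T(v)\triangleq\sum_{i,j}\|V_{ij}v\|_{L^2(\omega\cap Q_i)}$.

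\begin{Lemma}\label{elliptic}
In cases (G1) and (G2), there are $C,N_0>0$ such that
\[
\|\nabla v\|_\omega\le C\big(\mathcal T(v)+N\|v\|_\omega+N^{-1}\|\Delta v\|_\omega\big)
\]
for all $N\ge N_0$ and all $v\in C^\infty(\Omega)$ in the domain of $\Delta$.
\end{Lemma}

\begin{proof}
Take $0\le\eta_i\in C_c^\infty(Q_i)$ with $\sum_i\eta_i=1$ near $\Gamma$. Fix $i$ and put
\[
\rho=\gamma_i(x')-x_d,\qquad h=\eta_i\min\{\rho_+,1/N\},\qquad D_i=Q_i\cap\{0<\rho<1/N\}.
\]
The function $h$ is Lipschitz, has compact support, and vanishes outside $\omega$. Integration by parts gives the Rellich identity
\begin{equation}\label{rellich}
2\re\int h\,\Delta v\,\overline{\partial_dv}=\int\Big(\partial_dh\,|\nabla v|^2-2\re\big[(\nabla h\cdot\nabla v)\overline{\partial_dv}\big]\Big).
\end{equation}
We have $\nabla h=\eta_i\chi_{D_i}(\nabla\gamma_i,-1)+O(N^{-1})\chi_\omega$. The first of these terms contributes to the right side of (\ref{rellich}) exactly
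\[
\int_{D_i}\eta_i\Big((1+|\nabla\gamma_i|^2)|\partial_dv|^2-\sum_j|V_{ij}v|^2\Big).
\]
Since $|\nabla v|^2\le C(|\partial_dv|^2+\sum_j|V_{ij}v|^2)$, it follows that
\begin{equation}\label{layer}
\int_{D_i}\eta_i|\nabla v|^2\le C\big(\mathcal T(v)^2+N^{-1}\|\Delta v\|_\omega\|\nabla v\|_\omega+N^{-1}\|\nabla v\|_\omega^2\big).
\end{equation}
The function $\rho$ is Lipschitz and vanishes on $\Gamma$. Hence there is $c>0$ such that, for large $N$, each $x\in\omega\cap Q_i$ with $\dist(x,\Gamma)<c/N$ lies in $D_i$. Summing over $i$, we see that the right side of (\ref{layer}) bounds the integral of $|\nabla v|^2$ over $\omega\cap\{\dist(\cdot,\Gamma)<c/N\}$.

For the rest of $\omega$, put $\eta=\chi_\omega\min\{1,N\dist(\cdot,\Gamma)/c\}$. Multiplying $\Delta v$ by $\eta^2\overline v$ and integrating by parts, we find
\[
\int\eta^2|\nabla v|^2\le2\|\Delta v\|_\omega\|v\|_\omega+CN^2\|v\|_\omega^2.
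\]
Add the two estimates. By Young's inequality, the terms containing $\|\nabla v\|_\omega$ can be absorbed when $N$ is large. This gives the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{bernstein}]
Put $m=[w]_q$. By (\ref{obs}) we may assume that $m>0$. From (\ref{obs}) and the energy estimate on $[1,2]$,
\begin{equation}\label{growth}
\|w(\tau)\|\le me^{C/\tau}\quad(0<\tau\le1),\qquad\|w\|_{L^q(0,2;L^2(\omega))}\le Cm.
\end{equation}
Expand $w(\tau)=\sum_kc_ke^{-\tau\mu_k}\phi_k$, where $-\Delta\phi_k=\lambda_k\phi_k$ and the $\phi_k$ are orthonormal (exponentials on the torus). The numbers $\mu_k$ are real and $\mu_k\ge\lambda_k/2-C$.

\emph{Step 1: the time derivative.} For $n\ge0$, put $I_n=(2^{-n-1},2^{-n})$ and $I_n^*=(2^{-n-2},2^{-n+1})$. The function $F(s)=w((1+s)\,\cdot)$ is holomorphic on $|s|<1/4$ with values in $L^q(I_n;L^2(\omega))$. Since $\|w((1+s)\tau)\|\le C\|w(\tau/2)\|$, (\ref{growth}) bounds its norm by $me^{C2^n}$. For real $s$, its norm is at most $\frac43\|w\|_{L^q(I_n^*;L^2(\omega))}$. As $F'(0)=\tau w_\tau$, Lemma~\ref{disc} with $N=C2^n$ gives
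\[
\|\tau^2w_\tau\|_{L^q(I_n;L^2(\omega))}\le C\big(\|w\|_{L^q(I_n^*;L^2(\omega))}+me^{-2^n}\big).
\]
The intervals $I_n^*$ lie in $(0,2)$ and overlap at most three times. Taking the $\ell^q$ norm in $n$, we obtain
\begin{equation}\label{timeB}
[\tau^2w_\tau]_q\le Cm.
\end{equation}

\emph{Step 2: the tangential derivatives.} Fix $\tau\in(0,1]$. We add a variable, as in \cite{LR}. The function
\[
W(x,r)=\sum_kc_ke^{-\tau\mu_k}\cosh(r\sqrt{\lambda_k})\,\phi_k(x)
\]
is harmonic in $\Omega\times(-1,1)$, and
\[
\|W(\cdot,r)\|\le\sup_ke^{\sqrt{\lambda_k}-\tau\mu_k/2}\,\|w(\tau/2)\|\le me^{C/\tau}.
\]
By the interior estimates for harmonic functions, there is $r_0=r_0(\Omega,\omega)>0$ such that $w(\cdot,\tau)=W(\cdot,0)$ extends holomorphically to the ball of radius $r_0$ in $\C^d$ about any point of $\Gamma$, with modulus at most $me^{C/\tau}$. We take the balls $Q_i$ of radius less than $r_0/2$.

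Fix $i$ and $j$. For $x\in\omega\cap Q_i$ such that $\gamma_i$ is differentiable at $x'$, put
\[
\Theta_s(x)=\big(x'+se_j,\ x_d+s\,\partial_j\gamma_i(x')-\Lambda s^2\big).
\]
There is $\delta>0$ such that $\Theta_s(x)$ lies in the above complex ball for complex $|s|<\delta$, and in $2Q_i$ for real $|s|<\delta$. For such real $s$, the convexity in (H) gives
\[
\gamma_i(x'+se_j)\ge\gamma_i(x')+s\,\partial_j\gamma_i(x')-\Lambda s^2,
\]
so that $\Theta_s(x)\in\omega$. Moreover, $\Theta_s$ translates $x'$ and shifts each vertical line. It is therefore injective, and it preserves measure by Fubini's theorem.

Thus $F(s)=w(\Theta_s(\cdot),\tau)$ is holomorphic with values in $L^2(\omega\cap Q_i)$. Its norm is at most $me^{C/\tau}$ on the disc and at most $\|w(\tau)\|_\omega$ on the real diameter. Since $F'(0)=V_{ij}w(\tau)$, Lemma~\ref{disc} with $N=C/\tau$ yields
\begin{equation}\label{tanB}
\tau\,\mathcal T(w(\tau))\le C(\|w(\tau)\|_\omega+m).
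\end{equation}

\emph{Step 3: the full gradient.} Apply Lemma~\ref{elliptic} to $w(\tau)$ with $N=N_1/\tau$, and use $\Delta w=w_\tau-2i\theta\cdot\nabla w$. The drift term is absorbed if the constant $N_1\ge N_0$ is large. Together with (\ref{tanB}), this gives
\[
\tau\|\nabla w(\tau)\|_\omega\le C\big(\|w(\tau)\|_\omega+m+\tau^2\|w_\tau(\tau)\|_\omega\big).
\]
Taking the $L^q(0,1)$ norm and using (\ref{timeB}) ends the proof.
\end{proof}

\section{Attainable subspaces}

We now prove Theorem~\ref{thm1}. If $y$ solves the equation in (\ref{state}) and $\varphi$ solves (\ref{adjoint}), both being continuous on $[s,t]$, then
\begin{equation}\label{green}
\langle y(t),\varphi(t)\rangle=\langle y(s),\varphi(s)\rangle+\int_s^t\langle u,\varphi\rangle_\omega\dd r.
\end{equation}
By (\ref{green}) and the Hahn--Banach theorem (cf.\ \cite[Theorem 1.1]{WXZ}), every $f\in L^2(\Omega)$ satisfies
\begin{equation}\label{dual}
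\|f\|_{A^a_{T,p}}=\sup\big\{\langle f,z\rangle\mid\|\varphi(\cdot;T,z)\|_{L^q(0,T;L^2(\omega))}\le1\big\}\in[0,\infty].
\end{equation}
Hence this norm is lower semicontinuous on $L^2(\Omega)$, and it obeys Minkowski's inequality for series and Bochner integrals that converge in $L^2(\Omega)$. Also, if $y$ is uncontrolled on $[T-\delta,T]$, with $0<\delta\le\min\{1,T\}$, then (\ref{obs}), (\ref{green}) and (\ref{dual}) give
\begin{equation}\label{free}
\|y(T)\|_{A^a_{T,p}}\le e^{C/\delta}\|y(T-\delta)\|.
\end{equation}
For $A_p$, the constraint in (\ref{dual}) reads $\|z\|_*\le1$, where
\[
\|z\|_*\triangleq[S(\cdot)z]_q\le\|z\|.
\]

\begin{proof}[Proof of part $(i)$ of Theorem~\ref{thm1}]
By (\ref{dual}), it suffices to prove that
\begin{equation}\label{multdual}
\|bz\|_*\le3^d\|b\|_{\mathcal H_R}\|z\|_*\quad\text{for all }z\in L^2(\Omega).
\end{equation}

\emph{Case (G1).} Let $z$ be a finite sum of eigenfunctions and $w=S(\cdot)z$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\Omega\setminus\omega$, and put
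\[
W=x_jw+2\tau\chi\,\partial_jw.
\]
Then $W$ vanishes on $\partial\Omega$, $W(0)=x_jz$, and $W_\tau-\Delta W=f_0+\operatorname{div}f_1$, where
\[
f_0=-2w\,\partial_j\chi+2\tau(\Delta\chi)\partial_jw,\qquad f_1=-2(1-\chi)w\,e_j-4\tau(\partial_jw)\nabla\chi.
\]
Both $f_0$ and $f_1$ vanish outside $\omega$. By Proposition~\ref{bernstein}, $[W]_q+[f_0]_q+[f_1]_q\le C\|z\|_*$. The operator $S(\tau)\operatorname{div}$ has norm at most $\tau^{-1/2}$ on $L^2$. So Duhamel's formula and Young's inequality give $[W-S(\cdot)(x_jz)]_q\le C\|z\|_*$. By density,
\[
\|x_jz\|_*\le R_0\|z\|_*\quad\text{for all }z\in L^2(\Omega),\ 1\le j\le d,
\]
where $R_0=R_0(\Omega,\omega)$ may be taken larger than $\sup_\Omega|x|$. Put $R=2R_0$. The Taylor coefficients of $b\in\mathcal H_R$ satisfy $|b_\alpha|\le\|b\|_{\mathcal H_R}R^{-|\alpha|}$, while $\|x^\alpha z\|_*\le R_0^{|\alpha|}\|z\|_*$. Summing over $\alpha$ gives (\ref{multdual}).

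\emph{Case (G2).} Let $z$ be a trigonometric polynomial and $\theta=\pm2\pi e_j/L_j$. For $0\le s\le1$, put $w^s(\tau)=e^{\tau(\Delta+2is\theta\cdot\nabla)}z$. Then $\partial_sw^s=2i\tau\,\theta\cdot\nabla w^s$, so Proposition~\ref{bernstein} gives $[\partial_sw^s]_q\le C[w^s]_q$. By Gronwall's lemma, $[w^1]_q\le R_0[w^0]_q$ with $R_0=e^C$. Since
\[
S(\tau)(e^{i\theta\cdot x}z)=e^{i\theta\cdot x-\tau|\theta|^2}w^1(\tau),
\]
we obtain $\|e^{i\theta\cdot x}z\|_*\le R_0\|z\|_*$. By density this holds for all complex $z\in L^2(\Omega)$. Choose $R$ with $e^{2\pi R/L_j}\ge2R_0$ for each $j$. The Fourier coefficients of $b\in\mathcal H_R$ then satisfy $|\hat b(k)|\le\|b\|_{\mathcal H_R}(2R_0)^{-|k_1|-\dots-|k_d|}$. Summing over $k\in\mathbb Z^d$ gives (\ref{multdual}).

\emph{Case (G3).} Extend $z$ to the torus of periods $2L_j$ as a function odd in each variable. The reflected copies of $\omega$ have disjoint closures, so their union satisfies (H). The extension multiplies $\|\cdot\|_*$ by $2^{d/2}$ and commutes with multiplication by the even function $b$. Thus (\ref{multdual}) follows from case (G2).
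\end{proof}

From now until the end of Section 4, $a$ satisfies $(P_R)$. By part $(i)$, there is a constant $B$ such that
\begin{equation}\label{mult}
\|b(\cdot,t)f\|_{A_p}\le B\|f\|_{A_p}\quad\text{for a.e. }t\text{ and all }f\in A_p.
\end{equation}
For $0\le\delta\le1$ and $v\in L^p(0,\delta;L^2(\Omega))$, whose norm we abbreviate to $\|v\|_p$, put
\[
\Phi_\delta v\triangleq\int_0^\delta S(\delta-r)\chi_\omega v(r)\dd r.
\]

\begin{Lemma}\label{freelemma}
$(i)$ For $0\le\delta\le1$,
\[
\|f\|\le\|f\|_{A_p},\qquad\|\Phi_\delta v\|_{A_p}\le\|v\|_p,\qquad\|S(\delta)f\|_{A_p}\le C\|f\|_{A_p}.
\]
$(ii)$ For $g\in L^2(\Omega)$, the map $\sigma\mapsto S(\sigma)g$ is continuous from $(0,\infty)$ to $A_p$. If $p<\infty$, the map $\sigma\mapsto\Phi_\sigma v$ is continuous from $[0,\delta]$ to $A_p$.
\end{Lemma}

\begin{proof}
The first inequality holds because $S$ is a contraction. Extend $v$ by zero. Then $\Phi_\sigma v=\Phi_1(v(\cdot+\sigma-1))$. This gives the second inequality, and also the last assertion, since translations are continuous in $L^p$ for $p<\infty$. By (\ref{obs}),
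\[
\|S(\delta)z\|_*\le\|S(\cdot)z\|_{L^q(0,2;L^2(\omega))}\le C\|z\|_*,
\]
and (\ref{dual}) gives the third inequality. Finally, (\ref{free}) with $a=0$ shows that $S(\varepsilon)$ is bounded from $L^2(\Omega)$ to $A_p$ for $0<\varepsilon\le1$. The continuity of $S(\sigma)g=S(\varepsilon)S(\sigma-\varepsilon)g$ follows.
\end{proof}

Let $E_{s,\delta}(g,v)$ be the value at time $s+\delta$ of the solution of
\[
y_t-\Delta y+by=\chi_\omega v(t-s),\qquad y(s)=g,
\]
with the boundary condition of (\ref{state}). On a short interval, the effect of $b$ is small in the norm of $A_p$.

\begin{Lemma}\label{compare}
There is $C$ such that for all $s\ge0$, $0<\delta\le1$, $g\in A_p$ and $v\in L^p(0,\delta;L^2(\Omega))$,
\[
\|E_{s,\delta}(g,v)-S(\delta)g-\Phi_\delta v\|_{A_p}\le C\delta\big(\|g\|_{A_p}+\|v\|_p\big).
\]
\end{Lemma}

\begin{proof}
We have $E_{s,\delta}(g,v)=\sum_{n\ge0}w_n(\delta)$ in $L^2(\Omega)$, where
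\[
w_0(\tau)=S(\tau)g+\Phi_\tau v,\qquad w_{n+1}(\tau)=-\int_0^\tau S(\tau-r)\big(b(\cdot,s+r)w_n(r)\big)\dd r.
\]
By Lemma~\ref{freelemma}, (\ref{mult}) and induction,
\[
\|w_n(\tau)\|_{A_p}\le C\frac{(CB\tau)^n}{n!}\big(\|g\|_{A_p}+\|v\|_p\big).
\]
It remains to sum over $n\ge1$.
\end{proof}

\begin{proof}[Proof of part $(ii)$ of Theorem~\ref{thm1}]
Let $T\in[T_0,T_1]\subset(0,\infty)$. The constants below may depend on $T_0$ and $T_1$, but not on $T$. Since $a-b$ vanishes outside $\omega$, a function $y$ solves the equation with potential $a$ and control $u$ if and only if it solves the equation with potential $b$ and control $u-(a-b)y$. When $y(0)=0$, the energy estimate shows that the two controls have comparable norms. So we may assume that $a=b$.

Applying Lemmas~\ref{freelemma} and \ref{compare} on consecutive intervals of length at most $1$, we get $\|y(T;0,u)\|_{A_p}\le C\|u\|_{L^p(0,T;L^2(\Omega))}$. Thus $\|f\|_{A_p}\le C\|f\|_{A^a_{T,p}}$.

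Conversely, let $f\in A_p$ and write $f=\Phi_1u$ with $\|u\|_p\le2\|f\|_{A_p}$. For $0<\delta\le\min\{1,T_0\}$, put $g=\Phi_{1-\delta}u$ and $v=u(1-\delta+\cdot)$. Then
\[
f=S(\delta)g+\Phi_\delta v,\qquad\|g\|_{A_p}+\|v\|_p\le4\|f\|_{A_p}.
\]
Put $f'=E_{T-\delta,\delta}(g,v)$. By Lemma~\ref{compare}, we can fix $\delta$, independently of $f$ and $T$, so that
\[
\|f-f'\|_{A_p}\le\tfrac12\|f\|_{A_p}.
\]
On the other hand, $f'=E_{T-\delta,\delta}(g,0)+E_{T-\delta,\delta}(0,v)$, so (\ref{free}) gives
\[
\|f'\|_{A^a_{T,p}}\le e^{C/\delta}\|g\|+\|v\|_p\le C_\delta\|f\|_{A_p}.
\]
Repeat the construction with $f-f'$ in place of $f$, and so on. This writes $f$ as a series $\sum_{n\ge0}f'_n$, convergent in $L^2(\Omega)$, with $\|f'_n\|_{A^a_{T,p}}\le2^{-n}C_\delta\|f\|_{A_p}$. Hence $\|f\|_{A^a_{T,p}}\le2C_\delta\|f\|_{A_p}$.
\end{proof}

The next lemma takes the place of translation in time.

\begin{Lemma}\label{tail}
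Let $T>0$ and $y=y(\cdot;y_0,u)$. For $0<\delta\le\min\{1,T/4\}$, put
\[
g_\delta=y(T-\delta),\qquad v_\delta=\big(u-(a-b)y\big)(T-\delta+\cdot)\ \text{ on }(0,\delta).
\]
There is $C$, independent of $\delta$, such that $\|v_\delta\|_p\le C$ and
\begin{equation}\label{taileq}
\|y(T-\delta+\sigma)-S(\sigma)g_\delta-\Phi_\sigma v_\delta\|_{A_p}\le C\delta\quad\text{for }0<\sigma\le\delta.
\end{equation}
If $p<\infty$, then $\|y(t)-y(T)\|_{A_p}\to0$ as $t\nearrow T$.
\end{Lemma}

\begin{proof}
The bound on $v_\delta$ is clear. By (\ref{free}) and part $(ii)$ of Theorem~\ref{thm1}, $y(t)$ is bounded in $A_p$ for $T/2\le t\le T$. Since $y(T-\delta+\sigma)=E_{T-\delta,\sigma}(g_\delta,v_\delta)$, Lemma~\ref{compare} gives (\ref{taileq}). If $p<\infty$, then (\ref{taileq}) and Lemma~\ref{freelemma}$(ii)$ show that $\limsup_{t\nearrow T}\|y(t)-y(T)\|_{A_p}\le2C\delta$ for every small $\delta$.
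\end{proof}

\begin{proof}[Proof of part $(iii)$ of Theorem~\ref{thm1}]
If $\chi_\omega\varphi(\cdot;T,z_n)$ converges in $L^q(0,T;L^2(\omega))$, then by (\ref{obs}) the solutions $\varphi(\cdot;T,z_n)$ converge in $C([0,t];L^2(\Omega))$ for each $t<T$. Hence $Y_{T,q}\subset Z_{T,q}$.

Now let $\chi_\omega\psi\in Z_{T,q}$, and let $u\in L^p(0,T;L^2(\omega))$ annihilate $Y_{T,q}$. By (\ref{green}), $y=y(\cdot;0,u)$ satisfies $y(T)=0$, and
\[
I\triangleq\int_0^T\langle u,\psi\rangle_\omega\dd t=\lim_{t\nearrow T}\langle y(t),\psi(t)\rangle.
\]
By the Hahn--Banach theorem, it suffices to show that $I=0$.

From (\ref{dual}) at time $t$ and the uniformity in part $(ii)$,
\begin{equation}\label{pair1}
|\langle f,\psi(t)\rangle|\le C\|f\|_{A_p}\quad\text{for all }f\in A_p,\ T/2\le t<T.
\end{equation}
Let $0<\sigma\le\delta\le\min\{1,T/4\}$ and $T-\delta\le t<T$. Put
\[
\epsilon(\delta)=\delta+\|\psi\|_{L^q(T-2\delta,T;L^2(\omega))}.
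\]
The state $E_{t-\sigma,\sigma}(0,v)$ is reached at time $t$ by (\ref{state}), starting from zero, with a control supported in $(t-\sigma,t)$ and of norm at most $C\|v\|_p$. By Lemma~\ref{compare}, it differs from $\Phi_\sigma v$ by at most $C\delta\|v\|_p$ in $A_p$. So (\ref{green}) and (\ref{pair1}) give
\begin{equation}\label{pair2}
|\langle\Phi_\sigma v,\psi(t)\rangle|\le C\epsilon(\delta)\|v\|_p
\end{equation}
for all $\sigma$ and $t$ in the above ranges.

Take $t=T-\delta+\sigma$ with $\sigma<\delta$. Since $y(T)=0$, Lemma~\ref{tail} shows that
\[
y(t)=\big(S(\sigma)-S(\delta)\big)g_\delta+\Phi_\sigma v_\delta-\Phi_\delta v_\delta+r,\qquad\|r\|_{A_p}\le C\delta.
\]
Pair this with $\psi(t)$ and let $\sigma\nearrow\delta$. The contribution of the first term tends to zero, by (\ref{pair1}) and Lemma~\ref{freelemma}$(ii)$. The other terms are estimated by (\ref{pair2}) and (\ref{pair1}). We obtain $|I|\le C\epsilon(\delta)$. Since $q<\infty$, $\epsilon(\delta)\to0$ as $\delta\to0$. Hence $I=0$.
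\end{proof}

\begin{Remark}
The proofs of parts $(ii)$ and $(iii)$, and those of the next section, use (H) and the holomorphy of $b$ only through the bound (\ref{mult}).
\end{Remark}

\section{The bang-bang property for $(TP)^{M,p}_{y_0,y_1}$}

This section proves Theorem~\ref{thm2}. We separate the target from the states reachable shortly before the optimal time, and pass to the limit in the resulting adjoint states. The difficulty is that these states might concentrate at the final time and leave no limit. Theorem~\ref{thm1} rules this out.

The usual weak compactness argument gives an optimal control, and $T^*>0$ because $y_0\ne y_1$ and $p>1$. Write $T=T^*$, and take $t_n\nearrow T$ with $t_n\ge T/2$. The states reached at time $t_n$ by controls of norm at most $M$ form a closed convex subset of $L^2(\Omega)$ which does not contain $y_1$. Strict separation, (\ref{green}) and (\ref{uc}) provide $z_n$ such that $\psi_n=\varphi(\cdot;t_n,z_n)$ satisfies
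\begin{equation}\label{sep}
\|\psi_n\|_{L^q(0,t_n;L^2(\omega))}=1,\qquad\langle y_1,z_n\rangle-\langle y_0,\psi_n(0)\rangle>M.
\end{equation}
By (\ref{dual}) and Theorem~\ref{thm1}$(ii)$,
\begin{equation}\label{zn}
|\langle f,z_n\rangle|\le C\|f\|_{A_p}\quad\text{for all }n\text{ and all }f\in A_p.
\end{equation}
By (\ref{obs}), $\psi_n(t)$ stays bounded as $n\to\infty$, for each $t<T$. Parabolic smoothing and a diagonal argument give a subsequence and a solution $\psi$ of (\ref{adjoint}) such that
\begin{equation}\label{conv}
\psi_n\to\psi\quad\text{in }C([0,t];L^2(\Omega))\text{ for each }t<T.
\end{equation}
By Fatou's lemma, $\kappa\triangleq\|\psi\|_{L^q(0,T;L^2(\omega))}\le1$. Thus $\chi_\omega\psi\in Z_{T,q}=Y_{T,q}$.

\begin{Lemma}\label{key}
In each of the cases $(a)$, $(b)$, $(c)$, every optimal control $u^*$ satisfies
\[
\int_0^T\langle u^*,\psi\rangle_\omega\dd t\ge M.
\]
\end{Lemma}

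\begin{proof}
Put $y^*=y(\cdot;y_0,u^*)$. In case $(a)$, (\ref{sep}) and (\ref{green}) give
\[
M<\langle y^*(T)-y^*(t_n),z_n\rangle+\int_0^{t_n}\langle u^*,\psi_n\rangle_\omega\dd t.
\]
The first term tends to zero, by (\ref{zn}) and Lemma~\ref{tail}. The second tends to $\int_0^T\langle u^*,\psi\rangle_\omega\dd t$, by (\ref{sep}), (\ref{conv}) and the fact that $\|u^*\|_{L^p(t,T;L^2(\Omega))}\to0$ as $t\nearrow T$. This settles case $(a)$.

Now let $p=\infty$. Since $\chi_\omega\psi\in Y_{T,1}$, there are $z^k$ with $\chi_\omega\varphi(\cdot;T,z^k)\to\chi_\omega\psi$ in $L^1(0,T;L^2(\omega))$. By (\ref{obs}), $\varphi(s;T,z^k)\to\psi(s)$ for each $s<T$. By (\ref{green}), the formula $\ell(f)=\lim_k\langle f,z^k\rangle$ defines a bounded linear functional on $A^a_{T,\infty}=A_\infty$, and
\begin{equation}\label{ell}
\ell(y(T))=\langle y(s),\psi(s)\rangle+\int_s^T\langle u,\psi\rangle_\omega\dd t
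\end{equation}
for every solution $y$ on $[s,T]$ with a bounded control $u$. Combining (\ref{ell}) for $y^*$ with (\ref{sep}) and (\ref{conv}), we get
\begin{equation}\label{defect}
M\le\int_0^T\langle u^*,\psi\rangle_\omega\dd t+D,\qquad D\triangleq\limsup_{n\to\infty}\langle y_1,z_n\rangle-\ell(y_1).
\end{equation}
If $y_1=0$, then $D=0$. This settles case $(b)$.

In case $(c)$, write $M_0=M_0(y_1)$. Since $a=b$, Lemma~\ref{tail} applied to $y^*$ gives $\|y_1-S(\delta)g_\delta\|_{A_\infty}\le M+C\delta$. Thus $M_0\le M$, and hence $M_0<M$. We claim that
\begin{equation}\label{claim}
D\le M_0(1-\kappa).
\end{equation}
Granting this, (\ref{defect}) gives $M\le M\kappa+M_0(1-\kappa)$. This forces $\kappa=1$, so that $D\le0$, and the lemma follows from (\ref{defect}).

To prove (\ref{claim}), let $M'>M_0$ and write $y_1=S(\varepsilon)h+\Phi_1u$ with $\|u\|_\infty\le M'$. For $0<\delta\le\min\{1,\varepsilon/2,T/4\}$ we have $y_1=S(\delta)g+\Phi_\delta v$, where
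\[
g=S(\varepsilon-\delta)h+\Phi_{1-\delta}u,\qquad v=u(1-\delta+\cdot).
\]
Here $\|g\|_{A_\infty}$ is bounded independently of $\delta$. By Lemma~\ref{compare}, both $E_{t_n-\delta,\delta}(g,v)$ and $E_{T-\delta,\delta}(g,v)$ are within $C\delta$ of $y_1$ in $A_\infty$. Therefore (\ref{green}), (\ref{zn}) and (\ref{ell}) give
\begin{align*}
\langle y_1,z_n\rangle-\ell(y_1)\le{}&C\delta+\langle g,\psi_n(t_n-\delta)-\psi(T-\delta)\rangle\\
&+M'\int_0^\delta\|\psi_n(t_n-r)-\psi(T-r)\|_\omega\dd r.
\end{align*}
Let $0<\eta<\delta$. By (\ref{conv}), the inner product and the integral over $(\eta,\delta)$ tend to zero. By (\ref{sep}) and (\ref{conv}), the upper limit of the integral over $(0,\eta)$ is at most
\[
1-\int_0^{T-\eta}\|\psi\|_\omega\dd t+\int_{T-\eta}^T\|\psi\|_\omega\dd t.
\]
Letting $\eta\to0$, we find $D\le C\delta+M'(1-\kappa)$. Now let $\delta\to0$ and then $M'\searrow M_0$.
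\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By Lemma~\ref{key} and H\"older's inequality, every optimal control satisfies
\[
M\le\int_0^T\langle u^*,\psi\rangle_\omega\dd t\le\kappa\|u^*\|_{L^p(0,T;L^2(\Omega))}\le M.
\]
Hence $\kappa=1$, and (\ref{uc}) shows that $\|\psi(t)\|_\omega\ne0$ for $0<t<T$. The case of equality in H\"older's inequality now gives (\ref{pmp}), and with it the bang-bang property. Uniqueness follows because $\psi$ was chosen independently of $u^*$. Finally, if $y(T;y_0,u)=y_1$, then $u-u^*$ annihilates $Y_{T,q}$. So $\int_0^T\langle u,\psi\rangle_\omega\dd t=M$, and the norm of $u$ is at least $M$.
\end{proof}

\section{The role of the assumptions}

We prove the three parts of Theorem~\ref{thm3} in turn.

\begin{proof}[Proof of part $(i)$ of Theorem~\ref{thm3}]
We may assume that $r\triangleq\dist(0,\omega)>R$. Take $\rho(t)=\rho_1+\rho_2e^{-t}$ with $R<\rho_1<\rho_1+\rho_2<r$. With $k=2\pi/L_1$, put
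\[
F(x,t)=\cosh k\rho(t)-\cos kx_1,\qquad f=\frac1F,\qquad a=\frac{\Delta f-f_t}{f}=\frac{F_t-\partial_1^2F}{F}+\frac{2(\partial_1F)^2}{F^2}.
\]
For $|\im x_1|\le\rho'<\rho(t)$ we have $|F|\ge\cosh k\rho(t)-\cosh k\rho'$. So $a$ is real analytic and satisfies $(P_R)$ with $b=a$. Since $f$ is an uncontrolled solution, (\ref{free}) gives $y_1\triangleq f(\cdot,1)\in A^a_{1,p}$.

Let $t<1$ and fix $\rho'\in(\rho(1),\rho(t))$. Lift the equation to $\R^d$ and let $G$ be the Gaussian heat kernel. The Feynman--Kac formula reads
\[
y(t;0,u)(x)=\int_0^t\int_{\R^d}G_{t-s}(x-\xi)\,m(x,\xi,s)\,(\chi_\omega u)(\xi,s)\dd\xi\dd s,
\]
where
\[
m(x,\xi,s)=\mathbb E\exp\Big(-\int_s^ta\Big(\xi+\frac{\sigma-s}{t-s}(x-\xi)+\beta_\sigma,\ \sigma\Big)\dd\sigma\Big)
\]
and $\beta$ is the Brownian bridge associated with $\Delta$ that vanishes at times $s$ and $t$. As $\rho$ is decreasing, $m$ is holomorphic in $x$ and uniformly bounded for $|\im x|<\rho'$.

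Fix $0<\varepsilon<r-\rho'$ and let $U=\{x\in\C^d\mid|\re x|<\varepsilon,\ |\im x|<\rho'\}$. Only points with $|\xi|\ge r$ enter the integral. For these points and $x\in U$,
\[
\re\sum_j(x_j-\xi_j)^2\ge(|\xi|-\varepsilon)^2-\rho'^2\ge c|\xi|^2,
\]
so that $|G_{t-s}(x-\xi)|\le Ce^{-c'|\xi|^2}$. Hence every element of $A^a_{t,p}$ extends holomorphically to $U$. The state $y_1$ does not, since $F(\cdot,1)$ vanishes at $i\rho(1)e_1\in U$.

It follows that $T^*=1$ whenever $M>\|y_1\|_{A^a_{1,p}}$. For such $M$ there is an optimal control of norm less than $M$, and it is not bang-bang.
\end{proof}

\begin{proof}[Proof of part $(ii)$ of Theorem~\ref{thm3}]
Let $\phi>0$ be the first Dirichlet eigenfunction of $-\Delta$. By (\ref{free}), $\phi\in A_p$, so $\phi=y(T)$ for some solution of (\ref{state}). Near a point of $\partial\Omega\setminus\overline\omega$ the equation is homogeneous. There $y$ is smooth up to the boundary for $0<t\le T$, and $y_{tt}$ vanishes on the boundary. At such a point $\phi=\Delta\phi=0$, and therefore
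\[
0=y_{tt}(T)=(\Delta-a)^2\phi=-2\,\partial_\nu a\,\partial_\nu\phi.
\]
Hopf's lemma gives $\partial_\nu\phi\ne0$. Hence $\partial_\nu a=0$.
\end{proof}

\begin{proof}[Proof of part $(iii)$ of Theorem~\ref{thm3}]
Write $\zeta=x_1+ix_2$ and $\partial=\frac12(\partial_1-i\partial_2)$. We may assume that, in a disc about the origin, $\omega$ coincides with $\Sigma=\{|\arg\zeta|<\alpha\}$, where $\alpha<\pi/2$. Suppose that $A_p$ is stable under multiplication by $x_1$ and $x_2$. These operators are then bounded on $A_p$, by the closed graph theorem. Since $\|z\|_*=\sup\{\langle f,z\rangle\mid\|f\|_{A_p}\le1\}$ for real $z$, we get
\begin{equation}\label{contra}
\|\overline\zeta z\|_*\le C_0\|z\|_*\quad\text{for all complex }z\in L^2(\Omega).
\end{equation}

Choose $\sigma\in(\frac12,1)$ with $\pi-\frac{\pi}{2\sigma}>\alpha$, and let $P(\zeta)=\prod_{n\ge1}(1-\zeta n^{-1/\sigma})$. This entire function has order $\sigma$ and indicator $\pi\cos(\sigma(\vartheta-\pi))/\sin(\pi\sigma)$, $0\le\vartheta\le2\pi$ (see \cite[Lectures 8 and 12]{Le}). The indicator is negative on a sector larger than $\Sigma$. So $P$ and its derivatives decay faster than any power in $\Sigma$. For $\lambda\ge1$, put
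\[
\Psi(x,\tau)=\tau^{-1}e^{-|x|^2/4\tau}P(\lambda\zeta/\tau).
\]
Each term of the Taylor series of $P$ gives a multiple of a derivative of the heat kernel, so $\Psi$ solves the heat equation for $\tau>0$. Since $\sigma<1$, $\Psi$ and its derivatives tend to zero as $\tau\to0$, locally uniformly away from the origin. Moreover,
\[
\partial^k\Psi=\tau^{-1-k}e^{-|x|^2/4\tau}\sum_{j=0}^k\binom kj\lambda^j(-\overline\zeta/4)^{k-j}P^{(j)}(\lambda\zeta/\tau).
\]
Let $\chi$ be a smooth cut-off supported in the above disc and equal to $1$ near the origin. The substitution $\zeta=\tau\xi/\lambda$ and dominated convergence give, for fixed $\lambda$,
\begin{equation}\label{asym}
\|\chi\,\partial^k\Psi(\tau)\|_\omega\sim\lambda^{k-1}\tau^{-k}\|P^{(k)}\|_{L^2(\Sigma)}\quad\text{as }\tau\to0.
\end{equation}

Put $z_\eta=\chi\,\partial^2\Psi(\eta)$ for $0<\eta\le1$. Both $\partial^2\Psi(\tau+\eta)$ and $(\overline\zeta+4\tau\partial)\partial^2\Psi(\tau+\eta)$ solve the heat equation. They are bounded, with their gradients, on the support of $\nabla\chi$. By Duhamel's formula,
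\[
S(\tau)z_\eta=\chi\,\partial^2\Psi(\tau+\eta)+O(1),\qquad S(\tau)(\overline\zeta z_\eta)=\chi\,(\overline\zeta+4\tau\partial)\partial^2\Psi(\tau+\eta)+O(1)
\]
in $L^2(\Omega)$, uniformly for $\tau,\eta\in(0,1]$ when $\lambda$ is fixed. By (\ref{asym}), there are $c_1,c_2,c_3>0$, independent of $\lambda$, such that
\[
\lim_{\eta\to0}\eta^{2-1/q}\|z_\eta\|_*=c_1\lambda,\qquad\liminf_{\eta\to0}\eta^{2-1/q}\|\overline\zeta z_\eta\|_*\ge c_2\lambda^2-c_3\lambda.
\]
For large $\lambda$ this contradicts (\ref{contra}).

Finally, a non-convex polygon has a vertex at which $\omega$ is a sector of opening less than $\pi$. For a convex polygon (H) holds, and Theorem~\ref{thm1}$(i)$ applies.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of (\ref{obs})]
The global Carleman estimate of Fursikov and Imanuvilov gives the standard observability inequality
\begin{equation}\label{L2obs}
\|w(t)\|^2\le e^{C/(t-s)}\int_s^t\|w\|_\omega^2\dd r,\qquad0\le s<t\le1,
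\end{equation}
with $C$ depending only on $\Omega$, $\omega$ and the bounds of $c_0$ and $c_1$; see \cite{FI,FG}. On the torus the same proof applies, without boundary terms. Complex solutions are handled by adding the Carleman estimates for the real and imaginary parts before absorbing the lower order terms.

We pass to the $L^1$ norm by a telescoping argument, as in \cite{Mi,PW}. Put
\[
t_k=(2/3)^k\tau,\qquad m_k=\|w(t_k)\|,\qquad J_k=\int_{t_{k+1}}^{t_k}\|w\|_\omega\dd r.
\]
By (\ref{L2obs}) and the energy estimate, $m_k^2\le e^{C_1/t_k}m_{k+1}J_k$ for some constant $C_1$. Hence $m_k\le e^{-C_1/t_k}m_{k+1}+e^{2C_1/t_k}J_k$. Since $3/t_k=2/t_{k+1}$, this is the same as
\[
e^{-2C_1/t_k}m_k-e^{-2C_1/t_{k+1}}m_{k+1}\le J_k.
\]
Summing over $k\ge0$ gives (\ref{obs}).
\end{proof}

\end{document}
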